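# When Should a Node Remember Its Probes? Age of Information in Energy-Sufficient Random Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a channel reservation fails, a node must decide whether to send its packet anyway. We ask whether this decision should depend on the node's own probes. We study the Age of Information (AoI) of $n$ identical energy-harvesting nodes in the energy-sufficient regime, with success/failure feedback and no memory across rounds. With one probing mini-slot, we find an optimal rule for every $n$. Ignoring one's own probe is optimal exactly when $n\ne3$, and for $n\ge4$ all-active nodes competition is the unique optimum. With many mini-slots the answer changes. For every $3\le n\le18$, remembering one's probes strictly improves the exponential rate at which the probability of a wasted round decays. For three nodes, the optimal decay factor per mini-slot is exactly $\mu^{-2}$, where $\mu$ is the Erdős–Szemerédi sunflower-free capacity. As $n\to\infty$, the factor is at least $0.558-o(1)$, against $0.632$ for memoryless rules; whether any gain exists for $n\ge19$ remains open. As a by-product, we beat the probabilistic lower bound on the rate of $n$-locally thin set families for every $4\le n\le18$.

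## I. Introduction

Energy-harvesting (EH) sensors that share a channel lose both energy and freshness when their packets collide [1], [2]. A short probe sent before the packet can reserve the channel. Since the probe may itself fail, a protocol also needs a fallback rule.

Li, Zhao, and Yang [1] compare three such rules. After a failed reservation, nobody transmits under strict avoid free competition (SAFC). Only the probing nodes may transmit under reserved nodes competition (RUC), which is also the fallback of MiSTA [3]. Every active node may transmit under all-active nodes competition (AUC). AUC performs best in their comparison, although it discards the one piece of private information a node has, namely whether it probed. We ask whether any rule can put this information to use.

The closest earlier result is due to Neely [4], who studies the capture of one of several parallel channels. He shows that independent decisions across channels are optimal for two users and suboptimal for three. The stages of a probing round act as parallel channels, so we do not claim this two-versus-three distinction as new. The problem is also related to locally thin families [5], [6], whose order of growth is determined in [7]. Their rate has a classical probabilistic lower bound, which Qian, Wang, and Ge [8] improved for $n=5$. We know of no improvement for $n=4$ or $6\le n\le 18$.

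All our AoI results concern the energy-sufficient regime and the rules defined in Section II.

- We solve the one-probe problem for every $n$. For $n\ge4$, no other fallback rule matches AUC (Theorem 1).
- For three nodes, we express the optimal waste probability through the size of the largest sunflower-free family, up to a factor polynomial in the number of mini-slots (Theorem 2).
- For every $3\le n\le18$, we construct rules that beat the memoryless exponent (Theorem 3). They also give new lower bounds for locally thin families (Corollary 1).
- We limit the gain of every rule when $n$ is even or large (Theorem 4).

Several tools come from elsewhere. Beating a probabilistic bound with an inner code goes back to Körner and Marton [9]; see [10] for recent work on perfect hashing. Signed product perturbations appear in Thomason's work [11], and choices of complex phase in [12]. Our converse uses ideas from orthonormal representations [13] and graph entropy [14].

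## II. System Model

### A. Network Configuration

There are $n\ge2$ source nodes and one access point (AP), and $n$ is known. A round has $k$ *stages*: $k-1$ probing mini-slots, each of length $\delta$, and then a data slot of length one. A stage succeeds when exactly one node sends in it. The frame of [1] has $k=2$.

A probe costs one energy unit and a packet costs $M$ units. Each node has an infinite buffer and is *active* when it holds at least $M+k-1$ units. Only active nodes send. Energy arrivals are i.i.d. nonnegative integers with mean $\xi$. This includes the Bernoulli arrivals of [1], but also allows several units per round, which a small network may need to be energy-sufficient.

### B. Transmission Protocols

After each mini-slot, the AP announces only success or failure. The first success reserves the data slot for its sender and ends the contention. If all mini-slots fail, nodes may contend in the data slot. All nodes run the same procedure with independent randomness and start afresh in each round.

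While contention lasts, every announcement is a failure. A node can therefore draw all its decisions in advance, as a *pattern* $x\in\{0,1\}^k$, where $x_i=1$ means that it sends in stage $i$ if contention is still open. A *rule* is a distribution $\pi$ on patterns. It is *memoryless* if the coordinates are independent.

For $k=2$, a rule consists of a probing probability $q$ and two fallback probabilities: $\eta_1$ for a node that probed and $\eta_0$ for a node that did not. AUC is the memoryless case $\eta_0=\eta_1$. RUC has $\eta_0=0$, and SAFC has $\eta_0=\eta_1=0$.

### C. Performance Metric

Packets are generated when sent. The AoI of a node is reset to one after a delivery and otherwise grows by one per round. We write $\bar\Delta$ for its long-run average over rounds and nodes.

For independent patterns $X_1,\dots,X_n\sim\pi$, define the *waste probability*
$$f(\pi)=\mathbb P\Big(\sum_{u=1}^nX_{u,i}\ne1\ \text{ for all } i\le k\Big),\qquad f_n(k)=\min_\pi f(\pi).$$
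The best memoryless rule $\pi_0$ sends with probability $1/n$ in every stage. It has $f(\pi_0)=\beta_n^k$, where
$$\beta_n=1-(1-1/n)^{n-1}.$$

## III. Analysis

### A. Unified Analysis

We first reduce the AoI to the waste probability.

**Lemma 1.** *Suppose that $f(\pi)<1$ and*
$$\xi>\mathbb E_\pi\big[x_1+\dots+x_{k-1}+M\mathbf 1\{x\ne0\}\big].\tag{1}$$
*Then, almost surely, all nodes are active from some round on, and*
$$\bar\Delta=\frac{n}{1-f(\pi)}.\tag{2}$$

*Proof:* See Appendix A.

Every rule satisfies (1) when $\xi>M+k-1$. For AUC, (2) is the energy-sufficient formula of [1]. From now on, "optimal" refers to minimizing (2).

We identify a pattern with the set of stages it uses. A family of subsets of $\{1,\dots,k\}$ is *$n$-locally thin* if, for any $n$ distinct members, some element lies in exactly one of them. Let $L_n(k)$ be the largest size of such a family.

**Lemma 2.** *The limit $\rho_n=\lim_k f_n(k)^{1/k}$ exists, equals $\inf_k f_n(k)^{1/k}$, and lies in $(0,\beta_n]$. Moreover,*
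$$L_n(k)\ge\frac{f_n(k)^{-1/(n-1)}}{2(n-1)}.\tag{3}$$

*Proof:* See Appendix A.

Next we describe perturbations of $\pi_0$. Let $Q$ be the law of $(X_1,\dots,X_n)$ under $\pi_0$, conditioned on a wasted round. For a function $g$ on patterns, put
$$T_j(g)=\mathbb E_Q\prod_{u=1}^j g(X_u).$$
The stages are independent under $Q$. Hence $T_j$ is multiplicative over functions of disjoint sets of stages.

**Lemma 3.** *Let $g>-1$, and let $\pi$ be proportional to $(1+g)\pi_0$. Then $f(\pi)<\beta_n^k$ if and only if*
$$\sum_{j=2}^n\binom nj\big(T_j(g)-T_1(g)^j\big)<0.\tag{4}$$
*For a function $v$ of a single stage,*
$$\beta_nT_j(v)=\Big[\big(1-\tfrac1n\big)v(0)+\tfrac1nv(1)\Big]^j-(1-\beta_n)\Big[\big(1-\tfrac jn\big)v(0)^j+\tfrac jn v(1)v(0)^{j-1}\Big].\tag{5}$$

*Proof:* See Appendix A.

### B. Case Studies

*1) One probing mini-slot.* This is the frame of [1].

**Theorem 1.** *Let $k=2$.*

*(a) If $n\ne3$, then $f_n(2)=\beta_n^2$, attained by AUC with $q=\eta_0=\eta_1=1/n$. For $n\ge4$ this is the only optimal rule.*

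*(b) If $n=3$, then $f_3(2)=1/4<\beta_3^2$, attained by $q=1/2$, $\eta_1=0$, $\eta_0=1$.*

*Proof:* See Appendix B.

The rule in (b) reverses RUC: after a failure, exactly the nodes that did not probe transmit.

*2) Three nodes.* Three distinct sets form a *sunflower* if their pairwise intersections coincide, that is, if no element lies in exactly two of them. By taking complements, $L_3(k)$ is the largest size of a sunflower-free family of subsets of $\{1,\dots,k\}$. Its growth rate $\mu=\lim_kL_3(k)^{1/k}$ is the Erdős–Szemerédi sunflower-free capacity. It is known that $\mu\ge1.551$ [15] and $\mu<1.8505$ [16, Theorem 1.1].

**Theorem 2.** *For every $k$,*
$$\frac1{16L_3(k)^2}\le f_3(k)\le\frac{(k+1)^2}{L_3(k)^2}.$$
*Hence $\rho_3=\mu^{-2}$, and $0.292<\rho_3<0.416$.*

*Proof:* See Appendix C.

Computing the optimal three-node exponent is thus equivalent to computing $\mu$, which is an open problem.

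*3) Up to eighteen nodes.* Theorem 1 suggests that three nodes are an isolated exception. With more mini-slots this is false.

**Theorem 3.** *Let $3\le n\le18$. Then $f_n(k)<\beta_n^k$ for all sufficiently large $k$, and so $\rho_n<\beta_n$. In addition, $f_5(5)<0.063$.*

*Proof:* See Appendix D.

The construction has two parts. A bias on the parity of the number of stages a node uses makes the term $j=n$ dominate (4). A fixed number of further stages makes that term negative.

Write $t(n)=\limsup_k k^{-1}\log_2L_n(k)$. The probabilistic bound is $t(n)\ge\log_2(1/\beta_n)/(n-1)$, and the improvement in [8] is $t(5)\ge0.1965$.

**Corollary 1.** *For every $4\le n\le18$,*
$$t(n)>\frac{\log_2(1/\beta_n)}{n-1}.$$
*In particular, $t(4)>(6-\log_237)/3$. Also, $t(5)>0.1994$.*

*Proof:* By (3), $t(n)\ge\log_2(1/\rho_n)/(n-1)$. Apply Theorem 3, using $\rho_5<0.063^{1/5}$ for the last claim. ∎

*4) Even and large networks.* The following bounds hold for all rules and all $k$.

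**Theorem 4.** *If $n$ is even, then $f_n(k)\ge2^{-k}$. If $n\ge4$ and $m=\lfloor n/2\rfloor$, then*
$$-\frac1k\ln f_n(k)\le0.582\,\frac m{m-1}+\frac{2\ln(em)}m,\tag{6}$$
*and the last term can be omitted for even $n$. Hence $\rho_2=1/2$ and $\liminf_n\rho_n>0.558$.*

*Proof:* See Appendix E.

Three nodes therefore have a better exponent than any even number of nodes, and than any sufficiently large number.

Finally, we account for the duration of the mini-slots, as in [1]. When energy suffices for the rule in use, the least AoI in physical time is
$$\bar\Delta^*_{\rm phy}=\inf_k\frac{n\,(1+(k-1)\delta)}{1-f_n(k)}.$$

**Corollary 2.** *For fixed $n$, as $\delta\to0$,*
$$\bar\Delta^*_{\rm phy}=n\Big[1+\big(c_n+o(1)\big)\,\delta\ln\frac1\delta\Big],\qquad c_n=\frac1{\ln(1/\rho_n)}.$$
*For memoryless rules, the same formula holds with $\beta_n$ in place of $\rho_n$. In particular, $c_3=1/(2\ln\mu)$.*

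*Proof:* Fix $\rho'\in(\rho_n,1)$ and take $k=\lceil\ln(1/\delta)/\ln(1/\rho')\rceil$. Then $f_n(k)\le\delta$ for small $\delta$, and letting $\rho'\downarrow\rho_n$ gives the upper bound.

Conversely, $\bar\Delta^*_{\rm phy}/n-1\ge\inf_k[(k-1)\delta+\rho_n^k]$. If $k\le(1-\varepsilon)c_n\ln(1/\delta)$, the second term is at least $\delta^{1-\varepsilon}$. Otherwise the first term is at least $(1-\varepsilon)c_n\delta\ln(1/\delta)-\delta$. Let $\varepsilon\downarrow0$. The memoryless case is identical. ∎

## IV. Numerical Results

The values below are evaluations of our formulas. With one probe and three nodes, the rule of Theorem 1(b) lowers the AoI from $243/56\approx4.34$ to $4$. The table covers many probes.

| $n$ | $\beta_n$ | $\rho_n$ | Memoryless coefficient | Optimal coefficient $c_n$ |
|---|---|---|---|---|
| 2 | 0.500 | 0.500 | 1.443 | 1.443 |
| 3 | 0.556 | 0.292 to 0.416 | 1.701 | 0.812 to 1.140 |
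| 5 | 0.590 | below 0.576 | 1.898 | below 1.809 |
| $\to\infty$ | 0.632 | at least 0.558 | 2.180 | at least 1.718 |

As $\delta\to0$, memory removes at least 33% of the excess AoI for three nodes. In the limit of large networks it can remove at most 22%.

The gains of the general construction in Theorem 3 are very small, and their interest is that they exist. Here is an explicit instance of Lemma 3 for $n=4$ and $k=7$. Let $v(0)=3/5$, $v(1)=-1$, and $g(x)=-\prod_{i=1}^7v(x_i)$. By (5),
$$T_1(v)=\tfrac15,\qquad\big(T_2(v),T_3(v),T_4(v)\big)=\tfrac1{23125}(3625,\,3965,\,3709).$$
Thus $6T_2(v)^7+T_4(v)^7<3.84\,T_3(v)^7$. The terms of (4) involving $T_1(g)$ also have a negative sum, so (4) holds. The relative gain in $f$ is about $7\times10^{-7}$.

## V. Conclusion

In the energy-sufficient regime with one probe, AUC is optimal among all the rules considered, except when $n=3$. With enough probes, memory helps for every $3\le n\le18$, and for three nodes its value is given by the sunflower-free capacity. We have not decided whether $\rho_n<\beta_n$ for any $n\ge19$, where our parity construction stops working. The energy-constrained regime is also outside our results.

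## References

[1] Z. Li, F. Zhao, and H. H. Yang, "Probing for better age of information in energy-harvesting random access networks," arXiv:2604.25479.

[2] F. Zhao, N. Pappas, M. Zhang, and H. H. Yang, "Age of information in random access networks with energy harvesting," arXiv:2412.01192.

[3] M. Ahmetoglu, O. T. Yavascan, and E. Uysal, "MiSTA: An age-optimized slotted ALOHA protocol," arXiv:2105.05129.

[4] M. J. Neely, "Repeated games, optimal channel capture, and open problems for slotted multiple access," arXiv:2110.09638.

[5] N. Alon, J. Körner, and A. Monti, "String quartets in binary," *Combin. Probab. Comput.*, vol. 9, 2000.

[6] N. Alon, E. Fachini, and J. Körner, "Locally thin set families," *Combin. Probab. Comput.*, vol. 9, 2000.

[7] "Equal unions with prescribed group sizes," arXiv:2612.20513.

[8] B. Qian, X. Wang, and G. Ge, "Improved lower bounds for strongly separable matrices and related combinatorial structures," arXiv:2110.07381.

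[9] J. Körner and K. Marton, "New bounds for perfect hashing via information theory," *European J. Combin.*, vol. 9, 1988.

[10] S. Li and M. Shi, "The probabilistic bound for perfect hashing is sharp only for binary alphabets," arXiv:2611.08230.

[11] A. Thomason, "Graph products and monochromatic multiplicities," *Combinatorica*, vol. 17, 1997.

[12] J. Fox, H. T. Pham, and Y. Zhao, "Common and Sidorenko linear equations," *Q. J. Math.*, vol. 72, 2021.

[13] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[14] J. Körner, "Fredman–Komlós bounds and information theory," *SIAM J. Algebraic Discrete Methods*, vol. 7, 1986.

[15] W. A. Deuber, P. Erdős, D. S. Gunderson, A. V. Kostochka, and A. G. Meyer, "Intersection statements for systems of sets," *J. Combin. Theory Ser. A*, vol. 79, 1997.

[16] S. Costa and S. Della Fiore, "Sunflowers and friends: New bounds via quasi-additivity," arXiv:2612.41326.

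## Appendix A: Proofs of Lemmas 1–3

*Lemma 1.* Draw a pattern for every node in every round, whether or not the node is active. Its consumption is at most the quantity inside the expectation in (1). By the strong law of large numbers, every buffer tends to infinity.

From some round on, the deliveries therefore agree with those of a network whose nodes are always active. In that network the rounds are i.i.d., and a packet is delivered exactly when some stage has a single 1. By symmetry, the time $T$ between deliveries of a given node is geometric with parameter $(1-f(\pi))/n$. Its average age is $\mathbb E[T(T+1)]/(2\mathbb E T)=n/(1-f(\pi))$. ∎

*Lemma 2.* Concatenating independent patterns multiplies waste probabilities, so $f_n(k+l)\le f_n(k)f_n(l)$. Fekete's lemma gives the limit. Identical patterns waste the round, so $f(\pi)\ge\sum_x\pi(x)^n\ge2^{-k(n-1)}$ and $\rho_n>0$.

For (3), put $f=f_n(k)$ and draw a list of $N=\lceil f^{-1/(n-1)}\rceil$ patterns from an optimal rule. The expected number of $n$-sets of entries that waste a round is
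$$\binom Nn f\le\frac{N(N-1)^{n-1}f}{n!}\le\frac N2.$$
Choose a list with at most this many such sets, and delete one entry from each. At least $N/2$ entries remain, and no pattern occurs $n$ times among them. The distinct remaining patterns form an $n$-locally thin family of size at least $N/(2(n-1))$. ∎

*Lemma 3.* In one stage under $\pi_0$, each node is the sole sender with probability $(1-\beta_n)/n$. Subtracting these $n$ outcomes from the unconditioned expectation gives (5). Taking $j=1$ shows that each $X_u$ has law $\pi_0$ under $Q$. Hence $T_1(g)=\mathbb E_{\pi_0}g$, and
$$\frac{f(\pi)}{\beta_n^k}=\frac{\mathbb E_Q\prod_{u=1}^n(1+g(X_u))}{(1+T_1(g))^n}.$$
Expanding the numerator and denominator gives (4). ∎

## Appendix B: Proof of Theorem 1

For $n=2$, a round is wasted exactly when the two patterns agree. So $f=\sum_x\pi(x)^2\ge1/4=\beta_2^2$.

Let $n\ge3$. Write $z,a,b,c$ for the probabilities of $00,10,01,11$. Put $\theta=1-f$ and $s(y)=ny(1-y)^{n-1}$. The function $s$ decreases on $[1/n,1]$, and its maximum is $s_*=1-\beta_n\in(1/e,1/2)$. AUC attains $\theta_*=s_*+s_*(1-s_*)>0.6$. We examine a maximizer of $\theta$.

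**Case 1: $ab=0$.** The function $f$ is symmetric in the two stages, so assume $b=0$. Then
$$\theta=s(c)+naz^{n-1}\le s(c)+s_*(1-c)^n.$$
If $c=0$, this is at most $s_*$. If $c>0$, then $(1-c)^n<1-s(c)$. In both cases $\theta<\theta_*$, so this case is impossible.

**Case 2: $z=0$.** The patterns contain at least three 1s in total, so the two stages cannot both have a single 1. Thus $\theta=s(y)+s(y')$, where the marginals $y\le y'$ satisfy $y+y'\ge1$.

Let $n\ge4$. For a fixed argument of at least $2/5$, the value of $s$ decreases with $n$. If $y'\ge3/5$, then $\theta\le s_*+0.1536<\theta_*$. Otherwise $y>2/5$ and $y'\ge1/2$, so $\theta\le0.3456+0.25<\theta_*$. This case is therefore impossible for $n\ge4$.

Let $n=3$. If $y\ge1/2$, then $\theta\le2s(1/2)=3/4$. Otherwise $\theta\le s(y)+s(1-y)=3y(1-y)\le3/4$. The rule $a=b=1/2$ attains $3/4$.

**Case 3: $z,a,b>0$.** Put $m=n-1$ and $(A,B,C)=(a,b,c)/z$. Let $\sigma(x)$ be the delivery probability given that node 1 draws $x$. First-order optimality gives
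$$\theta=\sigma(00)=\sigma(10)=\sigma(01)\ge\sigma(11),$$
with equality throughout if $C>0$.

Let $U,V$ count the 1s of the other $m$ nodes in the two stages. Then $\sigma(x)=\mathbb P(U=1-x_1\text{ or }V=1-x_2)$. After division by $z^m$, the relevant probabilities are:

- $(1+B)^m$ for $U=0$, and $m(A+C)(1+B)^{m-1}$ for $U=1$, with symmetric expressions for $V$;
- $1$, $mA$, $mB$, and $mC+m(m-1)AB$ for $(U,V)=(0,0),(1,0),(0,1),(1,1)$, respectively.

For $y>0$, write $E=(1+y)^{m-1}$ and $t=(m-1)y$. Since $E\ge1+t$, we may define
$$\psi(y)=\frac{E-1}{E-t}>0,\qquad D(y)=E(2-t)-1.$$
If $t\le8/5$, then $D(y)\ge1+t-t^2>0$. Therefore
$$D(y)\le0\ \Longrightarrow\ (m-1)y>8/5.\tag{7}$$

The equalities $\sigma(00)=\sigma(10)=\sigma(01)$ become
$$mA-1=(B-mC)\psi(B),\qquad mB-1=(A-mC)\psi(A).\tag{8}$$
The inequality $\sigma(11)+\sigma(00)\le\sigma(10)+\sigma(01)$ becomes
$$mC\ge mAB-(mA-1)(mB-1).\tag{9}$$
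By (9), $B-mC\le(mA-1)((m-1)B-1)$. Substituting this and its symmetric counterpart into (8) gives
$$(mA-1)D(B)\le0,\qquad(mB-1)D(A)\le0.\tag{10}$$
If $C>0$, equality holds in (9) and (10).

*Suppose $C=0$.* By (8), $mA>1$ and $mB>1$. By (10) and (7), both $(m-1)A$ and $(m-1)B$ exceed $8/5$.

For $m=2$ we have $\psi(y)=y$. Adding the equations in (8) gives $(A-1)^2+(B-1)^2=0$, a contradiction.

For $m\ge3$ we have $E\ge1+t+t^2/4$. It follows that $\psi=1+(t-1)/(E-t)\le5/3$, because $t^2-6t+10>0$. Assume $B\ge A$. Then (8) gives $mB\le1+5B/3$, so $(m-1)B\le3/2$, again a contradiction.

*Suppose $C>0$.* If $mA=1$, then $D(A)>0$ by (7). So $mB=1$ by (10), and $C=AB$ by (9). This is $\pi_0$. The same holds if $mB=1$.

Otherwise $D(A)=D(B)=0$. Equality in (9), together with (7), gives
$$m(m-1)C=1-m\big((m-1)A-1\big)\big((m-1)B-1\big)<1-\tfrac{9m}{25}.$$
This is impossible for $m\ge3$. For $m=2$, the equations $D(A)=D(B)=0$ give $A=B=\varphi=(1+\sqrt5)/2$. Then
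$$\theta=\sigma(11)<\frac{2(1+\varphi)^2-1}{(1+2\varphi)^2}<0.71.$$

For $n\ge4$, the only possible maximizer is thus $\pi_0$. For $n=3$, we have $\theta_*=56/81<3/4$, so the maximum is $3/4$. ∎

## Appendix C: Proof of Theorem 2

The lower bound is (3) with $n=3$.

For the upper bound, take a largest 3-locally thin family. It has a subfamily $\mathcal F$ of sets of equal size with $|\mathcal F|\ge L_3(k)/(k+1)$. Let $\pi$ be uniform on $\mathcal F$.

Three distinct draws give a delivery by definition. If two draws equal $x$ and the third is $y\ne x$, then $y\setminus x$ is nonempty because the sizes agree. Any stage in $y\setminus x$ has a single 1. Hence the round is wasted only when all three draws agree, and $f(\pi)=|\mathcal F|^{-2}$.

Taking $k$-th roots gives $\rho_3=\mu^{-2}$. ∎

## Appendix D: Proof of Theorem 3

**Step 1: the $n$-th moment of parity dominates.** Put $s_*=(1-1/n)^{n-1}$. For the single-stage function $v(x)=(-1)^x$, formula (5) gives
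$$\lambda_j:=T_j(v)=\frac{(1-2/n)^j-s_*(1-2j/n)}{\beta_n}.$$
Each $\lambda_j$ is positive, since $(1-2/n)^j$ is positive and at least $1-2j/n$. The sequence is strictly convex in $j$. Moreover,
$$\lambda_1=1-\frac2n,\qquad\lambda_2-\lambda_1^2=\frac{4s_*}{n^2\beta_n}>0.$$
After rearranging, the inequality $\lambda_n>\lambda_2$ reads
$$2\Big(1-\frac1n\Big)^{n-1}+\Big(1-\frac2n\Big)^{n-1}>1-\frac2n.\tag{11}$$

The first term decreases with $n$, so for $n\le18$ it is at least $2(17/18)^{17}>0.756$. The second term equals $\exp\big(-2(n-1)\operatorname{artanh}\frac1{n-1}\big)$ and increases with $n$. Thus (11) follows from these two checks:

- For $3\le n\le15$, the second term is at least $1/9$, and $0.756+1/9>13/15$.
- For $16\le n\le18$, it is at least $(7/8)^{15}>0.134$, and $0.756+0.134>8/9$.

By convexity, we conclude that
$$\lambda_j<\lambda_n\quad(2\le j<n),\qquad\lambda_1^j<\lambda_n\quad(2\le j\le n).\tag{12}$$

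**Step 2: fixing the sign.** We construct a real function $r$ of $d$ stages, for some $d\ge0$, with $T_n(r)<0$. For odd $n$, take $d=0$ and $r=-1$.

Let $n\ge4$ be even. Put $\tau=-1+\mathrm i/2$, and define the complex function $w(0)=n/(n-1)$, $w(1)=n\tau$. In a single stage, apply $w$ to $n-l$ nodes and $\bar w$ to the other $l$. Summing over all outcomes and removing those with a single 1, we find that the $Q$-expectation of the product is $\kappa_l/\beta_n$, where
$$\kappa_l=(1+\tau)^{n-l}(1+\bar\tau)^l-(n-l)\tau-l\bar\tau.$$
In particular, $\kappa_{n/2}=n+2^{-n}$ and $\kappa_0=(\mathrm i/2)^n+n-\mathrm in/2$. Since $(\mathrm i/2)^n$ is real,
$$|\kappa_0|^2\ge(n-2^{-n})^2+\frac{n^2}4>\kappa_{n/2}^2.$$
Choose $d$ so large that $|\kappa_0|^d>\binom n{n/2}\kappa_{n/2}^d$. For real $\omega$, put
$$r_\omega(x)=\operatorname{Re}\Big(e^{\mathrm i\omega}\prod_{i=1}^dw(x_i)\Big).$$
Then
$$T_n(r_\omega)=2^{-n}\beta_n^{-d}\sum_{l=0}^n\binom nl\kappa_l^d\,e^{\mathrm i(n-2l)\omega}.$$
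This is a real trigonometric polynomial in $\omega$. If it were nonnegative, none of its coefficients could exceed its constant term in modulus. By the choice of $d$, the coefficient of $e^{\mathrm in\omega}$ does. So $T_n(r_\omega)<0$ for some $\omega$, and we take $r=r_\omega$.

**Step 3: combining the two.** Multiply $r$ by a positive constant so that $|r|\le1/2$. For $k>d$, let
$$g(x)=r(x_1,\dots,x_d)\,(-1)^{x_{d+1}+\dots+x_k}.$$
Then $T_j(g)=T_j(r)\lambda_j^{k-d}$. By (12), as $k\to\infty$, the left side of (4) equals
$$\big(T_n(r)+o(1)\big)\lambda_n^{k-d}.$$
It is negative for all large $k$. Lemma 3 gives $f_n(k)<\beta_n^k$, and Lemma 2 gives $\rho_n<\beta_n$.

**Five nodes.** Let $n=k=5$. With probability $1/60$, a node uses all five stages. Otherwise it uses one stage chosen uniformly.

- If no node uses all stages, the round is wasted exactly when the occupied stages have counts $(5)$ or $(3,2)$. This has conditional probability $(5+200)/5^5=41/625$.
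- If exactly one node uses all stages, the other four leave some stage free, and a packet is delivered.
- If at least two nodes use all stages, the round is wasted.

Hence
$$f=\frac{41}{625}\Big(\frac{59}{60}\Big)^5+1-\Big(\frac{59}{60}\Big)^5-\frac5{60}\Big(\frac{59}{60}\Big)^4=0.062998\ldots<0.063.\qquad∎$$

## Appendix E: Proof of Theorem 4

Fix a rule $\pi$ with marginals $p_1,\dots,p_k$, and let $m=\lfloor n/2\rfloor$. Take two disjoint groups of $m$ nodes. Let $N_i$ and $N_i'$ count their 1s in stage $i$.

Choose a unit vector $\gamma=(\gamma_0,\gamma_1)$ with positive entries. Define $\phi(0)=(1,0)$, $\phi(1)=(0,1)$, and $\phi(j)=\gamma$ for $j\ge2$. Then
$$0\le\langle\phi(j),\phi(j')\rangle\le\mathbf 1\{j+j'\ne1\}.\tag{13}$$
Put $\Phi(N)=\bigotimes_i\phi(N_i)$ and $W=\langle\Phi(N),\gamma^{\otimes k}\rangle>0$. With $\alpha_j=-2\ln\gamma_j$, we have
$$-2\,\mathbb E\ln W=\sum_{i=1}^k\Big[\alpha_0(1-p_i)^m+\alpha_1mp_i(1-p_i)^{m-1}\Big].\tag{14}$$

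**Even $n$.** The two groups are independent and identically distributed. By (13), Cauchy–Schwarz, and Jensen's inequality,
$$f(\pi)\ge\|\mathbb E\Phi(N)\|^2\ge(\mathbb EW)^2\ge e^{2\mathbb E\ln W}.$$
For $\gamma_0=\gamma_1$, each summand in (14) is at most $\ln2$. This proves $f(\pi)\ge2^{-k}$.

Now let $m\ge2$ and $\gamma=(4/5,3/5)$. With $y=(m-1)p_i$, the $i$-th summand is at most
$$\frac m{m-1}(\alpha_0+\alpha_1y)e^{-y}\le\frac m{m-1}\,\alpha_1e^{\alpha_0/\alpha_1-1}<0.582\,\frac m{m-1}.$$
This proves (6) without its last term.

**Odd $n$.** Keep $\gamma=(4/5,3/5)$, and let $X_0$ be the pattern of the remaining node. Let $G$ be the event that every stage used by $X_0$ is also used by the first group. Define $G'$ likewise for the second group.

On $G\cap G'$, no stage used by $X_0$ has a single 1. So the indicator of a wasted round is at least $\mathbf 1_G\mathbf 1_{G'}\langle\Phi(N),\Phi(N')\rangle$. Conditioning on $X_0$ gives
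$$f(\pi)\ge\mathbb E\big\|\mathbb E[\mathbf 1_G\Phi(N)\mid X_0]\big\|^2\ge\big(\mathbb E[\mathbf 1_GW]\big)^2.$$

Let $X_1,\dots,X_m$ be the patterns of the first group. Let $I$ be the set of stages used by none of $X_2,\dots,X_m$, and let $\pi_I$ be the marginal of $\pi$ on $I$. The event $G$ holds whenever $X_0$ and $X_1$ agree on $I$. Given the first group, this agreement has probability $\pi_I(X_1|_I)$.

Since $X_1$ is independent of $I$, Jensen's inequality and subadditivity of the entropy $H$ give
$$\ln\mathbb E[\mathbf 1_GW]\ge\mathbb E\ln W-\mathbb E H(\pi_I)\ge\mathbb E\ln W-\sum_{i=1}^k(1-p_i)^{m-1}h(p_i),$$
where $h$ is the binary entropy in nats.

It remains to show that $(1-p)^{m-1}h(p)\le\ln(em)/m$. We use $h(p)\le p\ln(e/p)$, whose right side increases on $(0,1]$. This settles $p\le1/m$. For $p>1/m$, the left side is at most
$$\ln(em)\,pe^{-(m-1)p}\le\frac{\ln(em)}{e(m-1)}\le\frac{\ln(em)}m.$$
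Together with the bound on (14), this proves (6). Letting $n\to\infty$ gives $\liminf_n\rho_n\ge e^{-0.582}>0.558$. ∎
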